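\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\tol}{\mathrm{tol}}
\newcommand{\ws}{w^{*}}

\title{A One-Integral Proof of the Taylor Wall\\
in the Certified-Wall Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reachability tools replace a nonlinear function on an interval by a
polynomial and a guaranteed error radius. Xie and Alanwar showed that
a conjugate pair of poles limits the width a Taylor polynomial can
certify, while Chebyshev interpolation has no such limit. The difficulty
is that the contributions of the two poles to the Taylor error can
cancel, and their proof follows an oscillating phase along a shrinking
subinterval to find a point where they do not. We replace that analysis
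by one application of the residue theorem. A rational kernel deletes
one pole and compares the other directly with the errors at the two
ends of the interval. The shorter argument also proves more: the lower
bound at degree $N$ gains a factor $N$ and has the exact order of the
error. With the classical Chebyshev estimate, which we prove in full,
this gives a self-contained proof of the whole dichotomy.
\end{abstract}

\section{Introduction}\label{sec:intro}

Propagating a set through a sigmoid or a rational term requires a
polynomial that is accurate on the whole range of the argument. How
wide that range may be depends on the polynomial. The main theorem of
\citet[Thm.~1]{xie2026} concerns functions whose nearest singularities
are two conjugate simple poles, at distance $d$ from the center of the
range. It states that the half-width certified by Taylor polynomials
is asymptotically at most $d$, and that Chebyshev interpolants certify
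any half-width at a sufficient degree.

The Chebyshev half is classical. The Taylor half needs a lower bound on
the error at \emph{every} large degree, which the Cauchy--Hadamard
formula does not supply: at a given point, the two poles may cancel
each other for infinitely many degrees. The proof in \citep{xie2026}
splits off the principal parts, sums their Taylor tails, and estimates
the tail of what is left. It then passes to a subinterval of relative
length $1/N$, bounds the modulus of the pole term and the derivative of
its phase there, and selects a point where a cosine is of size at least
a constant times $1/N$.

None of these steps is needed. Put the center at $0$, and let the
interval be $[-w,w]$ and the poles $\zeta,\bar\zeta$. We integrate the
Taylor error around a circle against
\begin{equation}\label{eq:kernel}
K(z)=\frac{z-\bar\zeta}{z^{N+1}\,(z^{2}-w^{2})}.
\end{equation}
The numerator removes the pole $\bar\zeta$, so $\zeta$ has no partner
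to cancel against. The integral is small, and the only other residues
are multiples of the errors at $\pm w$. One of those two errors must
therefore be large.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A shorter proof} (Section~\ref{sec:theory}): the Taylor
bound follows from a single integral, evaluated in two ways. The proof
of the dichotomy uses only Laurent series, Cauchy's estimates and the
residue theorem.
\item \textbf{The exact order} (Sections~\ref{sec:theory}
and~\ref{sec:limits}): the lower bound $c\,(w/d)^{N+1}/N$ of
\citep{xie2026} becomes $c\,(w/d)^{N+1}$, with explicit constants, and
this is optimal up to the value of $c$.
\end{enumerate}

\section{Related work}\label{sec:related}

This section identifies the origin of each tool we use.

\paragraph{The dichotomy.} The theorem and its application to
polynomial-zonotope reachability are due to Xie and Alanwar
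\citep{xie2026}. Theirs is the only earlier proof of the statement
known to us.

\paragraph{Contour integrals and poles.} Expressing an interpolation
error as a contour integral is Hermite's method
\citep{hermite1878,walsh1969,trefethen2019}, and our integral is of
his type, with nodes $\pm w$ and an $(N+1)$-fold node at $0$. Removing
unwanted poles with a polynomial factor goes back to Hadamard
\citep{hadamard1892}. The principle that an approximation can be
exceptionally accurate at only a few points appears in the work of
Saff and Varga on Walsh's overconvergence theorem \citep{saff1983}.
Tur\'an's lemma controls cancellation between poles in a different
way, through several consecutive Taylor coefficients; see
\citep{batenkov2013}. Our contribution is the choice of the kernel
\eqref{eq:kernel} for the present problem.

\paragraph{Chebyshev interpolation.} Geometric convergence for
functions analytic in an ellipse is due to Bernstein. The proof by
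coefficient decay and aliasing is standard
\citep[Chs.~4 and~8]{trefethen2019}; see also \citep{xiang2010} for
points of the first kind. The paper \citep{xie2026} cites this
estimate. We write out its proof for completeness and claim no novelty
for it.

\section{Problem Setup and Preliminaries}\label{sec:setup}

This section defines the quantities in the theorem.

\subsection{Certificates and walls}

Fix a function $g$ and a real center $m$, and let $g$ be holomorphic
near $X=[m-w,m+w]$, where $w>0$. A \emph{sound abstraction} of degree
$N$ returns a polynomial $q$ and a radius $r\ge\max_X|g-q|$. It
\emph{certifies} $w$ at tolerance $\tol>0$ if $r\le\tol$.

The Taylor abstraction takes for $q$ the Taylor polynomial $T_N$ of
$g$ at $m$. Its error
\[
e_N(w)=\max_X|g-T_N|
\]
is nondecreasing in $w$. Its \emph{wall} $\ws_T(N)$ is the supremum of
the half-widths it certifies.

\subsection{Chebyshev points and ellipses}

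The Chebyshev polynomials are defined by
$C_k\big(\tfrac12(v+v^{-1})\big)=\tfrac12(v^{k}+v^{-k})$. They satisfy
$|C_k|\le1$ on $[-1,1]$ and
\begin{equation}\label{eq:product}
C_{n+j}+C_{|n-j|}=2\,C_nC_j .
\end{equation}
The Chebyshev abstraction takes for $q$ the polynomial $q_N$ of degree
at most $N$ that interpolates $g$ at the zeros of
$C_{N+1}((x-m)/w)$. For $\rho>1$, the filled Bernstein ellipse is
\[
E_\rho=\big\{m+\tfrac w2(v+v^{-1}) : 1\le|v|\le\rho\big\}.
\]
Let $\rho^{*}(w)$ be the supremum of the $\rho$ for which $g$ is
holomorphic near $E_\rho$, and let $M(\rho)=\max_{E_\rho}|g|$. Since
$E_\rho$ shrinks to $X$ as $\rho\downarrow1$, we have $\rho^{*}(w)>1$.

\section{The dichotomy: three residues for Taylor,
a geometric series for Chebyshev}\label{sec:theory}

This section proves the theorem, specializes it to sigmoid gates, and
compares the bound with measured errors.

\subsection{Statement and proof}

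\begin{theorem}[Certified-wall dichotomy]\label{thm:main}
Fix $\tol>0$.

\emph{(i)} Let $g$ be holomorphic in $|z-m|<d_2$ except for simple
poles at two nonreal points $\zeta,\bar\zeta$, with
$|\zeta-m|=d<d_2\le\infty$, and let $w<d_2$. There are $c>0$ and
$N_0$, depending only on $g$ (with its center $m$) and $w/d$, such that
\begin{equation}\label{eq:lower}
e_N(w)\ge c\,(w/d)^{N+1}\qquad(N\ge N_0).
\end{equation}
For these $N$, a sound Taylor abstraction certifies $w$ only if
\begin{equation}\label{eq:cap}
w\le d\,(\tol/c)^{1/(N+1)}=d\cdot\tol^{1/N}(1+o(1)).
\end{equation}
Each half-width beyond $d$ fails at all large degrees, and
$\ws_T(N)\le d\cdot\tol^{1/N}(1+o(1))$. If $\tol$ is below a positive
threshold depending only on $g$ and $m$, no degree $N\ge0$ certifies
any half-width $w\ge d$.

\emph{(ii)} Let $w>0$ be arbitrary and $g$ holomorphic near $X$. For
any $1<\rho<\rho^{*}(w)$, the Chebyshev abstraction admits a
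certificate once
\begin{equation}\label{eq:degree}
N\ge\frac{\log\big(4M(\rho)/((\rho-1)\,\tol)\big)}{\log\rho}.
\end{equation}
In particular, if $b>0$ and $1+b/w<\rho^{*}(w)$, it suffices that
\begin{equation}\label{eq:linear}
N\ge\Big(1+\frac wb\Big)\log\frac{4\,w\,M(1+b/w)}{b\,\tol}.
\end{equation}
The condition on $b$ holds whenever $g$ is holomorphic near the set of
points within distance $b$ of $X$.
\end{theorem}

The bound in \citep{xie2026} has $N\tol$ in place of $\tol$ in the
first expression of \eqref{eq:cap}, so it follows from ours. Its
large-width estimate treats poles $m\pm id$ that determine $\rho^{*}$.
Then $\rho^{*}=d/w+\sqrt{1+d^{2}/w^{2}}>1+d/w$, and $b=d$ is allowed
in \eqref{eq:linear}. This is the asserted degree, logarithmic in
$1/\tol$ and linear in $w/d$ up to a logarithmic factor.

\begin{proof}
\emph{(i) The Taylor half.} Translate so that $m=0$, and fix $s$ with
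$\max(w,d)<s<d_2$. With $K$ as in \eqref{eq:kernel}, consider
\[
I=\frac1{2\pi i}\oint_{|z|=s}\big(g(z)-T_N(z)\big)K(z)\,dz .
\]
The rational function $T_NK$ has no pole in $|z|\ge s$ and is
$O(z^{-2})$ at infinity, so its integral is zero. Bounding the
integral of $gK$ on the circle gives
\[
|I|\le\frac{B}{s^{N+1}},\qquad
B=\frac{s\,(s+d)}{s^{2}-w^{2}}\,\max_{|z|=s}|g|.
\]

Inside the circle, the integrand is regular at $0$, where $g-T_N$
vanishes to order at least $N+1$, and at $\bar\zeta$, where $K$
vanishes. Only $\zeta$ and $\pm w$ remain. If $A\ne0$ is the residue
of $g$ at $\zeta$, the residue theorem gives
\[
I=\frac{A\,(\zeta-\bar\zeta)}{\zeta^{N+1}(\zeta^{2}-w^{2})}
+\sum_{x=\pm w}\frac{(g-T_N)(x)\,(x-\bar\zeta)}{2\,x^{N+2}} .
\]
The first term has modulus $\kappa/d^{N+1}$, where
$\kappa=|A(\zeta-\bar\zeta)/(\zeta^{2}-w^{2})|>0$. The sum has modulus
at most $(w+d)\,e_N(w)/w^{N+2}$. By the triangle inequality, for every
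$N\ge0$,
\begin{equation}\label{eq:explicit}
e_N(w)\ge\frac{w}{w+d}
\Big[\kappa-B\Big(\frac ds\Big)^{N+1}\Big]\Big(\frac wd\Big)^{N+1}.
\end{equation}
Since $d<s$, the bracket is at least $\kappa/2$ from some $N_0$ on.
This proves \eqref{eq:lower} with $c=\kappa w/(2(w+d))$.

The statements about certificates are now immediate. A certificate
requires $e_N(w)\le\tol$, which gives \eqref{eq:cap}, because both
$(\tol/c)^{1/(N+1)}$ and $\tol^{1/N}$ tend to $1$. For any fixed
$w_1\in(d,d_2)$, \eqref{eq:lower} gives $e_N(w_1)\to\infty$. By
monotonicity in $w$, all half-widths $w\ge w_1$ then fail for large
$N$. Hence $\limsup_N\ws_T(N)\le d$, which is the bound on the wall.
Finally, $e_N(d)$ is bounded away from zero for large $N$ by
\eqref{eq:lower}, and it is positive for every $N$ because $g$ is not
a polynomial. So $\inf_N e_N(d)$ is positive and serves as the
threshold.

\emph{(ii) The Chebyshev half.} Rescale $X$ to $[-1,1]$. The function
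$g(\tfrac12(v+v^{-1}))$ is holomorphic near $1/\rho\le|v|\le\rho$,
bounded by $M(\rho)$ on that annulus, and invariant under
$v\mapsto1/v$. Its Laurent coefficients therefore satisfy $a_{-k}=a_k$
and $|a_k|\le M(\rho)\rho^{-k}$ for $k\ge0$. Thus
\[
g=a_0+2\sum_{k\ge1}a_kC_k\qquad\text{uniformly on }X.
\]

Let $P$ denote interpolation at the zeros of $C_n$, where $n=N+1$. It
fixes $C_0,\dots,C_N$ and sends $C_n$ to zero. By \eqref{eq:product},
$PC_{n+j}=-PC_{|n-j|}$ for $j\ge1$. By induction, each $PC_k$ is zero
or one of $\pm C_0,\dots,\pm C_N$, so $|C_k-PC_k|\le2$ on $X$. Since
$P$ depends linearly on finitely many function values, it may be
applied termwise:
\[
\max_X|g-q_N|\le4\sum_{k>N}|a_k|
\le\frac{4M(\rho)}{(\rho-1)\,\rho^{N}} .
\]
The right side is a sound radius, and \eqref{eq:degree} says that it
is at most $\tol$.

Return to the original scale and put $\rho=1+b/w$. Then
$\log\rho\ge b/(w+b)$, which gives \eqref{eq:linear}. The point of
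$E_\rho$ with parameter $v=te^{i\varphi}$ lies within
$\tfrac w2[(t-1)+(1-t^{-1})]\le w(\rho-1)=b$ of $m+w\cos\varphi\in X$,
which gives the last assertion.
\end{proof}

The proof shows that the error need not be inspected anywhere except
at the two endpoints. Either endpoint error may be small by itself,
but the residue at $\zeta$ prevents both from being small at the same
large degree.

\subsection{Sigmoid gates}

For $\sigma(x)=1/(1+e^{-x})$ and a temperature $\tau>0$, the theorem
gives the temperature law of \citep{xie2026} and an explicit Chebyshev
degree.

\begin{corollary}[Both bases on a gate]\label{cor:gate}
Let $g(x)=\sigma(x/\tau)$. With the exact radius $r=e_N(w)$, the Taylor
wall tends to $\sqrt{m^{2}+\pi^{2}\tau^{2}}$ as $N\to\infty$. For
every $m$ and $w$, the Chebyshev abstraction admits a certificate once
\[
N\ge\Big(1+\frac{2w}{\pi\tau}\Big)\log\frac{8w}{\pi\tau\,\tol}.
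\]
\end{corollary}

\begin{proof}
The singularities of $g$ are simple poles at the odd multiples of
$i\pi\tau$, so part (i) applies with $d^{2}=m^{2}+\pi^{2}\tau^{2}$ and
$d_2^{2}=m^{2}+9\pi^{2}\tau^{2}$. It bounds the wall from above, and
convergence of the Taylor series for $w<d$ bounds it from below. On
the strip $|\mathrm{Im}\,z|\le\pi\tau/2$ we have
$\mathrm{Re}\,e^{-z/\tau}\ge0$, hence $|g|\le1$. Apply
\eqref{eq:linear} with $b=\pi\tau/2$.
\end{proof}

\subsection{Example: the explicit bound on $[-4,4]$}

Take $g=\sigma$, $m=0$, $w=4$ and $s=2\pi$. Then $d=\pi$, $A=1$ and
$\kappa=2\pi/(16+\pi^{2})$. On the circle $|z|=2\pi$ we have
$|\sigma|\le2$. Indeed, $|1+e^{-z}|\ge1-e^{-1}$ where
$|\mathrm{Re}\,z|\ge1$, and $\mathrm{Re}\,e^{-z}>0$ on the rest of the
circle. So \eqref{eq:explicit} yields
\[
e_N(4)\ge0.136\,(4/\pi)^{N+1}-2.83\,(2/\pi)^{N+1}.
\]
At the degrees below, this is within a factor of two of the errors
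reported in \citep{xie2026}.
\begin{center}\small
\begin{tabular}{rcc}
\toprule
$N$ & proved lower bound & reported error\\
\midrule
$8$  & $1.1$ & $2.1$\\
$16$ & $8.2$ & $15$\\
$32$ & $3.9\times10^{2}$ & $7.0\times10^{2}$\\
$64$ & $8.9\times10^{5}$ & $1.6\times10^{6}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Scope and Limits}\label{sec:limits}

This section shows that the rate is optimal and explains two
qualifications in the statement of Theorem~\ref{thm:main}. Nothing
here is used in its proof.

\begin{proposition}[Matching upper bound]\label{prop:upper}
Under the hypotheses of Theorem~\ref{thm:main}(i),
$e_N(w)\le c'\,(w/d)^{N+1}$ for all $N\ge0$, with $c'$ independent
of $N$.
\end{proposition}

\begin{proof}
Take $m=0$ and $x\in X\setminus\{0\}$, and replace $K$ in the integral
$I$ by $1/(z^{N+1}(z-x))$. The term containing $T_N$ again integrates
to zero, so $I=O(s^{-N-1})$. The residue at $x$ is
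$(g-T_N)(x)/x^{N+1}$, and those at $\zeta$ and $\bar\zeta$ are
$O(d^{-N-1})$. These estimates are uniform in $x$, because
$|\zeta-x|\ge|\mathrm{Im}\,\zeta|$ and $|z-x|\ge s-w$ on the circle.
Multiply by $|x|^{N+1}\le w^{N+1}$ and use $d<s$. At $x=0$ the error
is zero.
\end{proof}

\emph{(i) Excluding every degree requires a small tolerance.} The
informal summary in \citep{xie2026}, that widths beyond $d$ are never
certified, is proved there for large degrees. Theorem~\ref{thm:main}
extends it to all degrees when $\tol$ is small, and that restriction
is necessary. For $g(x)=1/(1+x^{2})$ and $m=0$ we have $d=1$ and
\[
e_N(w)=\frac{w^{2\lfloor N/2\rfloor+2}}{1+w^{2}},\qquad
e_N(1)=\tfrac12 .
\]
If $\tol>\tfrac12$, the exact radius certifies some half-width larger
than $d$ at every degree.

\emph{(ii) Linear growth requires clearance from the interval.}
Formula \eqref{eq:degree} holds regardless of where the singularities
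off $X$ lie. Reading it as linear in $w/d$ presupposes, here as in
\citep{xie2026}, that $\rho^{*}-1$ is at least of order $d/w$. This is
the role of $b$ in \eqref{eq:linear}. The hypothesis on the nearest
poles does not imply it, since a further singularity at $m+d_2$ would
force $\rho^{*}(w)\to1$ as $w\uparrow d_2$. For the gates, one value
of $b$ serves all widths (Corollary~\ref{cor:gate}).

\section{Conclusion}

The Taylor wall comes from a single residue. Once a linear factor has
removed the conjugate pole, that residue forces an error of order
$(w/d)^{N+1}$ at one end of the interval. This makes the phase analysis
unnecessary and recovers the factor $N$ that it lost. Together with
the classical Chebyshev series, it proves the certified-wall dichotomy
from elementary complex analysis.

\begin{thebibliography}{9}

\bibitem[Xie and Alanwar(2026)]{xie2026}
P.~Xie and A.~Alanwar, ``Chebyshev polynomial zonotope abstractions
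for certified reachability of learning-enabled systems,''
arXiv:2611.23246, 2026.

\bibitem[Hermite(1878)]{hermite1878}
C.~Hermite, ``Sur la formule d'interpolation de Lagrange,''
\emph{J. Reine Angew. Math.}, vol.~84, pp.~70--79, 1878.

\bibitem[Walsh(1969)]{walsh1969}
J.~L. Walsh, \emph{Interpolation and Approximation by Rational
Functions in the Complex Domain}, 5th~ed. Amer. Math. Soc., 1969.

\bibitem[Trefethen(2019)]{trefethen2019}
L.~N. Trefethen, \emph{Approximation Theory and Approximation
Practice}, extended ed. SIAM, 2019.

\bibitem[Hadamard(1892)]{hadamard1892}
J.~Hadamard, ``Essai sur l'\'etude des fonctions donn\'ees par leur
d\'eveloppement de Taylor,'' \emph{J. Math. Pures Appl.} (4), vol.~8,
pp.~101--186, 1892.

\bibitem[Saff and Varga(1983)]{saff1983}
E.~B. Saff and R.~S. Varga, ``A note on the sharpness of J.~L. Walsh's
theorem and its extensions for interpolation in the roots of unity,''
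\emph{Acta Math. Hungar.}, pp.~371--377, 1983.

\bibitem[Batenkov and Yomdin(2013)]{batenkov2013}
D.~Batenkov and Y.~Yomdin, ``Taylor domination, Tur\'an lemma, and
Poincar\'e--Perron sequences,'' arXiv:1301.6033, 2013.

\bibitem[Xiang et~al.(2010)]{xiang2010}
S.~Xiang, X.~Chen, and H.~Wang, ``Error bounds for approximation in
Chebyshev points,'' \emph{Numer. Math.}, vol.~116, no.~3,
pp.~463--491, 2010.

\end{thebibliography}

\end{document}
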